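\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\ZZ{\mathbb{Z}}
\newcommand\RR{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\cE{\mathcal{E}}
\newcommand\cD{\mathcal{D}}
\newcommand\cG{\mathcal{G}}
\newcommand\cM{\mathcal{M}}
\newcommand\cV{\mathcal{V}}
\newcommand\cC{\mathcal{C}}
\newcommand\cT{\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A phase transition for biorthogonal ensembles with a non-injective interaction map.}
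\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gas on the real line with interaction $\prod_{i<j}|x_i-x_j|^{\alpha}|g(x_i)-g(x_j)|^{\gamma}$, where $g(x)=x^2$, in an even polynomial potential. Its energy functional is strictly convex, and a change of temperature only multiplies it by a constant. We prove that the gas nevertheless has a phase transition. Consider the difference between the numbers of particles in an interval of the bulk and in its mirror image. If $\alpha<4$ and $\gamma>0$, its variance, averaged over the endpoints of the interval, is of order $\log n$. If $\alpha$ is large and $\gamma/\alpha$ is bounded from below, this variance is bounded, the signs of the particles have long range order, and the central limit theorem predicted by the energy functional is false. We conjecture, but do not prove, that the transition takes place exactly at $\alpha=4$.
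\end{abstract}

\section{Introduction and results}

In this note we show that a biorthogonal ensemble can have a phase transition which is invisible at the scale of large deviations. These ensembles go back to Muttalib \cite{Mu} and Borodin \cite{Bo}. They are particle systems with the double repulsion $\prod_{i<j}|x_i-x_j||g(x_i)-g(x_j)|$. Large deviations for their empirical measure were obtained by Eichelsbacher, Sommerauer and Stolz \cite{ESS} when $g$ is an integer power, and by Butez \cite{Bu} when $g$ is a $C^1$ function with positive derivative on the half-line. At the end of \cite{Bu}, it is proposed to give each interaction its own exponent. The potential theory of \cite{BLTW} allows holomorphic maps $g$ which are not injective. In all these cases the energy functional is strictly convex.

The next question is whether this functional also governs the fluctuations. For the usual log-gas with a regular potential and a connected support, it does so at every temperature \cite{Jo}. This remains true when an analytic interaction is added, under convexity and regularity assumptions \cite{BGK}. For biorthogonal ensembles, see also the central limit theorems of \cite{BD} and the local universality result of \cite{CW}. At the microscopic scale, the one-dimensional log-gas has only one phase at each temperature: its free energy has a unique minimizer \cite{EHL}, and uniqueness theorems for its Gibbs states were recently proved in \cite{As1,CL}. We show that this picture breaks down for the simplest non-injective map.

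Fix two exponents $\alpha,\gamma>0$, set $b=\alpha+2\gamma$, and let $V$ be a non-constant even polynomial with positive leading coefficient. Let $(x_1,\dots,x_n)$ have the following density on $\RR^n$:
\begin{equation}\label{gas}
\frac1{Z_n}\prod_{i<j}|x_i-x_j|^{\alpha}\,|x_i^2-x_j^2|^{\gamma}\;e^{-nb\sum_{i}V(x_i)}.
\end{equation}
We write $\mu_n=\frac1n\sum\delta_{x_i}$ and $\cE(\mu)=-\iint\log|x-y|\,d\mu(x)d\mu(y)$. Throughout the note, $\mu^+$ and $\mu^-$ denote the \emph{even} and \emph{odd} parts of a measure $\mu$ under $x\mapsto-x$. With $g(x)=x^2$, the functional attached to \eqref{gas} is
\begin{equation}\label{rate}
I(\mu)=\frac\alpha2\cE(\mu)+\frac\gamma2\cE(g_*\mu)+b\int Vd\mu
=b\Big(\frac12\cE(\mu^+)+\int Vd\mu^+\Big)+\frac\alpha2\cE(\mu^-).
\end{equation}
It is strictly convex where it is finite. For all $\alpha$ and $\gamma$, its minimizer is the classical equilibrium measure $\mu_V$, which minimizes $\frac12\cE(\mu)+\int Vd\mu$. We recall from \cite{DKM} that $\mu_V$ has a compactly supported density $\rho$, given by
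\begin{equation}\label{rho}
\pi^2\rho^2=\big(2Q-V'^2\big)_+,\qquad Q(z)=\int\frac{V'(x)-V'(z)}{x-z}\,d\mu_V(x),
\end{equation}
and that for some constant $c_V$, the function $\zeta(x)=V(x)-\int\log|x-y|\,d\mu_V(y)-c_V$ is non-negative and vanishes on the support. For $V(x)=x^2/4$, $\mu_V$ is the semicircle law.

From now on we fix a compact interval $K\subset(0,\infty)$, of positive length, on which $\rho>0$.

\begin{definition}[Discrepancy and signs]
For $0<r\le s$ we set
\[
D_n(r,s)=-D_n(s,r)=\#\{i: x_i\in(r,s]\}-\#\{i:-x_i\in(r,s]\}.
\]
This variable is centered by symmetry. Its averaged variance is
\[
\cV_n=\frac1{|K|^2}\iint_{K^2}\EE\big[D_n(r,s)^2\big]\,dr\,ds .
\]
We call $\sigma_1,\dots,\sigma_n$ the signs of the particles, listed by increasing modulus, and $i(r)$ the rank in this list of the first particle with modulus larger than $r$.
\end{definition}

\begin{theorem}[Rough phase]\label{rough}
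For all $\alpha,\gamma>0$ there is a constant $C$ such that $\cV_n\le C\log n$ for $n\ge2$. If $\alpha<4$, then for every $\gamma>0$,
\[
\liminf_{n\to\infty}\frac{\cV_n}{\log n}>0 .
\]
\end{theorem}

\begin{theorem}[Locked phase]\label{locked}
Let $\kappa>0$. There are positive constants $\alpha_0,C,c$, depending only on $V$, $K$ and $\kappa$, with the following property. If $\alpha\ge\alpha_0$ and $\gamma\ge\kappa\alpha$, then for all large $n$ and all $r,s\in K$,
\[
\EE\big[D_n(r,s)^2\big]\le C
\]
and
\[
\PP\Big(|D_n(r,s)|\le1\ \text{ and }\ \sigma_{i(r)}\sigma_{i(s)}=(-1)^{i(r)-i(s)}\Big)\ge1-Ce^{-c\alpha}.
\]
\end{theorem}

In the locked phase, the positive particles and the mirror images of the negative ones interlace, apart from local defects, and the interlacing stays in step across a number of particles of order $n$. Taking equal exponents, we get a statement about the natural $\beta$-version of the biorthogonal ensemble.

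\begin{corollary}[Phase transition]\label{transition}
Let $\alpha=\gamma=\beta/2$. Then $\cV_n$ is of order $\log n$ for every $\beta<8$, and $\cV_n$ is bounded when $\beta$ is large enough, depending on $V$ and $K$.
\end{corollary}

For an odd function $f$, the second variation of \eqref{rate} predicts that $\sum f(x_i)$ converges to a centered Gaussian variable with variance
\[
\Sigma^2(f)=\sup_\nu\frac{\big(\int fd\nu\big)^2}{\alpha\,\cE(\nu)},
\]
where $\nu\ne0$ runs over the odd signed measures with bounded density carried by $\{\rho>0\}$.

\begin{corollary}[Failure of the central limit theorem]\label{noclt}
Let $\alpha,\gamma$ be as in Theorem \ref{locked}. For every $\varepsilon>0$ there is an odd $f\in C_c^\infty(\RR)$ such that
\[
\limsup_{n\to\infty}\EE\Big[\Big(\sum_i f(x_i)\Big)^2\Big]<\varepsilon\,\Sigma^2(f).
\]
In particular, the predicted central limit theorem fails for some smooth test functions, even when $V$ is quadratic.
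\end{corollary}

\begin{remark}[Assumptions on the exponents]
Some lower bound on $\gamma$ is needed in Theorem \ref{locked}. For $\gamma=0$ and quadratic $V$, \eqref{gas} is a Gaussian $\beta$-ensemble, and the central limit theorem holds for every $\alpha$ \cite{Jo}. Locking is thus caused by the second interaction, although by \eqref{rate} this interaction contributes nothing to the energy of $\mu^-$. We expect the bound $\alpha<4$ to be optimal, see Section \ref{persp}.
\end{remark}

We are not aware of an earlier proof of a transition of this kind for a repulsive log-gas in the continuum. (The transition for $\mathrm{Sine}_\beta$ studied in \cite{As2} concerns the decay of the pair correlation.) The closest results that we know deal with lattice models with $1/r^2$ couplings: the Ising chain \cite{FS}, percolation \cite{NS,AN,DGT}, and above all the discrete Gaussian chain, whose roughening transition is studied in \cite{KH,FZ,Ga}. Given the moduli $|x_i|$, our signs do form such a chain. However, its couplings are random, correlated at all scales, and their law is not explicit. This difficulty is real: the conditional law of the signs does not depend on $\gamma$, and yet there is no transition at $\gamma=0$.

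The proof of Theorem \ref{rough} is an energy-entropy argument in the spirit of Thouless \cite{Th,SiSo}. We move one particle, and we slide the moduli so that the second interaction does not notice the move. We then count the configurations obtained in this way. The proof of Theorem \ref{locked} combines several known ideas: the averaging of one particle used by Thoma \cite{Tho}, Johansson's change of variables \cite{Jo}, the Ising model carried by the signs of a height function \cite{Sh,LO}, and the renormalization scheme of Duminil-Copin, Garban and Tassion \cite{DGT}, which we adapt to dependent sites.

Section \ref{repr} gives two descriptions of the gas. Sections \ref{proofrough} and \ref{prooflocked} contain the proofs of the two theorems, and Section \ref{proofcor} those of the corollaries.

\section{Two representations of the gas.}\label{repr}

We use the microscopic coordinates $y_i=nx_i$ and $\xi_i=|y_i|$. For $k\in\ZZ$, let $N_k$ be the number of $\xi_i$ in $[k,k+1)$. We define the height function
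\[
h(t)=\sum_i\sgn(x_i)1_{\xi_i\le t},\qquad\text{so that}\quad D_n(r,s)=h(ns)-h(nr).
\]
We write $\bar h_I$ for the mean of $h$ on an interval $I$, and $\phi[s,t]=(\phi(s)-\phi(t))/(s-t)$ for a divided difference. The positive constants $C,c$ may change from line to line and never depend on $n$.

\subsection{Study of the energy.}

We use a variant of the splitting of the energy in \cite{SaSe}. Write $-\log|t|=G(t)+\omega(t)$, where
\[
\omega(t)=\int_{|t|}^\infty\frac{u-|t|}{u^2(1+u^2)}\,du .
\]
The function $\omega$ is integrable and decreasing in $|t|$, it is $O(t^{-2})$ at infinity, and
\begin{equation}\label{omega}
|t\omega'(t)|\le \frac C{1+t^2}\le C'\omega(t).
\end{equation}
The function $G$ is Lipschitz, with $G'(t)=-\arctan(1/t)$ and $G''=(1+t^2)^{-1}-\pi\delta_0$. Set $\cD(\nu,\nu')=\iint G(s-t)\,d\nu(s)d\nu'(t)$ and $\cD(\nu)=\cD(\nu,\nu)$. If $\nu$ has compact support, total mass zero and distribution function $F$, two integrations by parts give
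\begin{equation}\label{dirichlet}
\cD(\nu)=\frac12\iint\frac{(F(s)-F(t))^2}{1+(s-t)^2}\,ds\,dt\le2\pi\|F\|_2^2 .
\end{equation}
The potential $U=G*\nu=G'*F$ then satisfies
\begin{equation}\label{potential}
\|U\|_2\le\pi\|F\|_2,\qquad\|U'\|_2^2\le2\pi\cD(\nu).
\end{equation}
Indeed, the Fourier transform of $G'$ at frequency $p$ has modulus $\pi(1-e^{-|p|})/|p|\le\pi$. The second bound is the Cauchy--Schwarz inequality applied to $U'(s)=\int\frac{F(t)-F(s)}{1+(s-t)^2}dt$.

Let $m=\rho(y/n)\,dy$ and $\nu=\sum\delta_{y_i}-m$, and let $F^\pm$ be the distribution functions of $\nu^\pm$. We factor $|x_i^2-x_j^2|=|x_i-x_j||x_i+x_j|$ and expand the quadratic form $\cD$ around $m$. The density \eqref{gas} becomes proportional to $e^{-H}$, where
\begin{equation}\label{split}
H=H_0+\sum_iw(y_i),\qquad H_0=\frac b2\cD(\nu^+)+\frac\alpha2\cD(\nu^-)+\Omega+nb\sum_i\zeta(x_i),
\end{equation}
\[
\Omega=\sum_{i<j}\big[(\alpha+\gamma)\,\omega(y_i-y_j)+\gamma\,\omega(y_i+y_j)\big],\qquad
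w(y)=-b\,\omega*m(y)-\frac\gamma2\big(G(2y)+\log n\big).
\]
The four terms of $H_0$ are non-negative.

\begin{lemma}\label{energy}
There is $C_0=C_0(\alpha,\gamma,V)$ such that $\cG_n=\{H_0\le C_0n\}$ has probability at least $1-e^{-n}$. On $\cG_n$ we have $\max|x_i|\le C$ and $\sum_kN_k^2\le Cn$. Moreover $\mu_n^+\to\mu_V$, weakly and in moments, uniformly on $\cG_n$.
\end{lemma}

\begin{proof}
Cut $m$ into $n$ consecutive pieces of mass one, and sample one point in each piece, independently. Then the $F^\pm$ are bounded by $1$ and supported in $[-Cn,Cn]$. Since $\rho$ is bounded, the mean of $\Omega$ is $O(n)$. Also $w\le C$ on the support of $m$. Hence the mean of $H$ is at most $Cn$, and Jensen's inequality gives $\int e^{-H}dx\ge n!\,n^{-n}e^{-Cn}\ge e^{-C'n}$.

Let $\lambda$ be the uniform probability on $[-n,n]$. We have $G(2y)+\log n\le G*(\delta_0-\lambda)(y)+C$ and $\cD(m,\delta_0-\lambda)\le Cn$. By \eqref{dirichlet} and the Cauchy--Schwarz inequality,
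\[
\sum_i\big(G(2y_i)+\log n\big)\le Cn+\cD(\nu^+,\delta_0-\lambda)\le Cn+C\sqrt{n\cD(\nu^+)}.
\]
As $\omega*m$ is bounded, we get $H\ge\frac12H_0-Cn$. Therefore
\[
\PP(H_0>C_0n)\le e^{Cn-C_0n/4}\Big(\int e^{-b\zeta(x)/4}dx\Big)^n\le e^{-n}
\]
if $C_0$ is large. On $\cG_n$, the bound on $\sum\zeta(x_i)$ controls $\max|x_i|$, and the bound on $\Omega$ controls $\sum N_k^2$. Since $F^+$ is then supported in $[-Cn,Cn]$, formula \eqref{dirichlet} gives $\|F^+\|_2^2\le Cn\cD(\nu^+)\le Cn^2$. So the distribution functions of $\mu_n^+$ and $\mu_V$ are at distance $O(n^{-1/2})$ in $L^2$.
\end{proof}

\subsection{Study of the signs.}

Let $\cM$ be the $\sigma$-field generated by the moduli. They cut $(0,\infty)$ into consecutive intervals $I_0,\dots,I_n$, called \emph{gaps}. On $I_a$ the height is $h_a=\sigma_1+\dots+\sigma_a$. If $|x|=r<s=|x'|$, then
\[
2\log|x-x'|=\log(s^2-r^2)-\sgn(xx')\int_0^r\!\!\int_s^\infty J(u,v)\,dv\,du,\qquad J(u,v)=\frac1{(u-v)^2}+\frac1{(u+v)^2}.
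\]
We also have $2\sum_{a<i<j\le a'}\sigma_i\sigma_j=(h_{a'}-h_a)^2-(a'-a)$, and $V$ is even. Hence, given $\cM$, the path $(h_a)$ has steps $\pm1$ and its probability is proportional to $e^{-E(h)}$, where
\begin{equation}\label{chain}
E(h)=\frac\alpha4\sum_{a'\ge a+2}J_{aa'}(h_{a'}-h_a)^2,\qquad J_{aa'}=\iint_{I_a\times I_{a'}}J .
\end{equation}
Given $\cM$, join any two indices $a\ne a'$ of the same parity with probability $1-e^{-\alpha J_{aa'}/2}$, independently. Let $\pi_{aa'}$ be the probability that $a$ and $a'$ are connected in this random graph.

\begin{lemma}\label{signs}
\begin{enumerate}
\item[(i)] For $n\ge2$ and every bounded interval $I\subset[0,\infty)$, possibly depending on $\cM$,
\[
\EE\Big[\frac1{|I|}\int_I(h-\bar h_I)^2\,\Big|\,\cM\Big]\le C(\alpha)\log n .
\]
\item[(ii)] If $a$ and $a'$ have the same parity, then $\PP(h_a=h_{a'}\mid\cM)\ge\pi_{aa'}$. If moreover $\pi_{aa'}\ge1/4$, then $\EE[(h_a-h_{a'})^2\mid\cM]$ is bounded by an absolute constant.
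\end{enumerate}
\end{lemma}

\begin{proof}
We use the discrete Pr\'ekopa--Leindler inequality of Klartag and Lehec \cite{KL}. It states that if $f_1,\dots,f_4:\ZZ^n\to[0,\infty)$ satisfy
\[
f_1(t)f_2(t')\le f_3\big(\lfloor\tfrac{t+t'}2\rfloor\big)\,f_4\big(\lceil\tfrac{t+t'}2\rceil\big)\quad\text{for all }t,t',
\]
then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

Encode a path by $t_a=(h_a+a)/2$, which has increments in $\{0,1\}$. The two rounded midpoints of such sequences again have increments in $\{0,1\}$. From two paths $h,h'$ we thus get two paths $h^\flat,h^\sharp$ with the same sum. If $d=(h-h')/2$, then $d^*=(h^\sharp-h^\flat)/2\in\{0,1\}$ is $d$ modulo $2$. So $|d^*_a-d^*_{a'}|\le\min(1,|d_a-d_{a'}|)$, and the parallelogram identity gives
\begin{equation}\label{midpoint}
E(h)+E(h')-E(h^\flat)-E(h^\sharp)\ge\frac\alpha2\iint_{u<v}J(u,v)\big((d(u)-d(v))^2-1\big)_+\,du\,dv .
\end{equation}
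Here the integrand vanishes when $u$ and $v$ lie in equal or adjacent gaps.

(i) Let $\ell(h)$ be the difference between the means of $h$ on the two halves of an interval. By Jensen's inequality, the right side of \eqref{midpoint} is at least $\frac\alpha8(\ell(d)^2-1)_+\ge2\ell(d)-C$. With $f_1=e^{\ell-E}$, $f_2=e^{-\ell-E}$ and $f_3=f_4=e^{C-E}$, we obtain $\EE[e^{\ell}|\cM]\,\EE[e^{-\ell}|\cM]\le e^{2C}$. By symmetry, $\EE[\ell^2|\cM]\le C$. Now expand $h-\bar h_I$ in the Haar basis of $I$. At most $n$ of the $2^j$ intervals of generation $j$ have a non-zero coefficient. So this generation contributes at most $C\min(1,n2^{-j})$, and we sum over $j$.

(ii) Add a constant to the path so that $h_a=1$, and condition on all the $|h_j|$. The signs of the non-zero heights form a ferromagnetic Ising model, conditioned to be $+$ at $a$. Its couplings are $\frac\alpha2J_{jj'}|h_j||h_{j'}|$, together with infinite couplings between consecutive indices. Every index with the parity of $a$ has $|h_j|\ge1$. In an Ising model, a two-point function is a connection probability for the random-cluster model. That model dominates the independent percolation in which an edge with coupling $x$ is open with probability $\tanh x$ \cite[Chapters 1 and 3]{Gr}. Since $\tanh x\ge1-e^{-x}$, we get $\PP(h_{a'}\le h_a-2\mid\cM)\le\frac12(1-\pi_{aa'})$. The opposite deviation has the same probability, which proves the first claim.

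Next, normalize the encoding by $t_a=0$. Apply the inequality of \cite{KL} to $e^{-E}$ restricted to $\{t_{a'}=k-1\}$, to $\{t_{a'}=k+1\}$, and twice to $\{t_{a'}=k\}$. By \eqref{midpoint}, the law $(q_k)$ of $(h_{a'}-h_a)/2$ is log-concave on its support, which is an interval of $\ZZ$. This law is also symmetric. If $q_0\ge1/4$, then $q_4\le1/8\le q_0/2$, so $q_k\le2^{-|k|/4}$ for $|k|\ge4$.
\end{proof}

Since $\cV_n=2\,\EE\big[\frac1{n|K|}\int_{nK}(h-\bar h_{nK})^2\big]$, part (i) proves the upper bound of Theorem \ref{rough}.

\section{Proof of the lower bound in the rough phase.}\label{proofrough}

In this section $\alpha<4$, and the constants may depend on $\alpha,\gamma,V,K$. The proof has three steps.

\noindent Step 1: a configuration can be modified in about $n^2$ ways, each at a cost $n^{-\alpha/2}$.\newline
Step 2: if the height is too flat, the modification can almost be read from its result.\newline
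Step 3: these two facts are incompatible when $\alpha<4$.

\subsection*{First step: moving one particle.}

Cut $K$ into five equal parts, and let $K'$ and $K''$ be the second and the fourth. A \emph{move} is a triple $(k,l,\theta)$ with $k\in\ZZ\cap nK'$, $l\in\ZZ\cap nK''$ and $\theta\in[0,1)$. We write $\langle\cdot\rangle$ for the uniform average over moves.

Let $R=1/\min_K\rho$ and let $\lambda_k$ be the uniform probability on $[k,k+R]$. Let $\phi$ be the increasing homeomorphism of $[k,l+R]$ which sends $m$ to $m+\frac12(\lambda_k-\lambda_l)$. We extend it by the identity to $[0,\infty)$, and then to an odd map. Since $\rho$ is smooth and positive on $K$, we have $|\phi(t)-t|\le C$ and $c\le\phi'\le C$. Moreover $|\phi'(t)-1|\le C/n$, unless $|t|$ is at bounded distance from $k$ or $l$. Hence, for all $s,t$,
\begin{equation}\label{phi}
\int|\phi'-1|\le C,\qquad\langle|\phi'(t)-1|\rangle\le\frac Cn,\qquad\langle|\phi[s,t]-1|\rangle\le\frac Cn .
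\end{equation}

For a configuration $x$ with $N_k\ge1$, we define $Tx$ as follows. Let $i$ be the smallest label with $\xi_i\in[k,k+1)$. Let $\xi'\in[l,l+1)$ be congruent to $\xi_i+\theta$ modulo $1$. We replace $y_i$ by $\sgn(y_i)\xi'$, and every other $y_j$ by $\phi(y_j)$. The Jacobian of $T$ is $\Jac=\prod_{j\neq i}\phi'(y_j)$.

\begin{lemma}\label{cost}
Fix $C_1$. Let $x\in\cG_n$ satisfy $\|F^-\|_2^2\le C_1n\log n$. Outside a set of moves whose proportion tends to $0$ uniformly in $x$, every move with $N_k\ge1$ satisfies
\begin{equation}\label{costeq}
\frac{e^{-H(Tx)}\Jac}{N_l(Tx)}\ge n^{-\alpha/2}\,e^{-(\log n)^{2/3}}\,e^{-H(x)}.
\end{equation}
\end{lemma}

\begin{proof}
We call \emph{error} any non-negative function of the move whose average is at most $C\sqrt{\log n}$. By Markov's inequality, it is enough to bound $H(Tx)-H(x)-\log\Jac+\log N_l(Tx)$ by $\frac\alpha2\log n$ plus an error.

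By \eqref{phi}, $|\log\Jac|$ is an error. So is $Y=\sum_j(1+(l-\xi_j)^2)^{-1}$, and $N_l(Tx)\le1+CY$. We now go through the terms of \eqref{split}. All displacements take place in $\pm nK$. There $\zeta(y/n)=0$ and $|w'|\le C/n$, so the one-body terms change by $O(1)$. In $\Omega$, by \eqref{omega}, a term $\omega(y_j\mp y_{j'})$ with $j,j'\ne i$ increases by at most $C|\phi[y_j,\pm y_{j'}]-1|\,\omega(y_j\mp y_{j'})$. By \eqref{phi}, the sum of these bounds has average at most $C\Omega/n\le C$. The old terms involving $i$ are non-negative. The integral over $\theta$ of the new terms involving $i$ is at most $CY$.

It remains to study $\cD(\nu^\pm)$. The map $T$ replaces $\nu^\pm$ by $\phi_*(\nu^\pm+\epsilon_\pm)$, where
\[
\phi_*\epsilon_+=\big(\lambda_k-\delta_{\phi(\xi_i)}+\delta_{\xi'}-\lambda_l\big)^+,\qquad
\phi_*\epsilon_-=\sgn(y_i)\big(\delta_{\xi'}-\delta_{\phi(\xi_i)}\big)^- .
\]
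For a measure $\tau$ of mass zero with distribution function $F$, a change of variables in \eqref{dirichlet} gives $\cD(\phi_*\tau)\le\cD(\tau)+CB(\tau)$, where
\[
B(\tau)=\iint\frac{(F(s)-F(t))^2}{1+(s-t)^2}\Big(|\phi'(s)-1|+|\phi'(t)-1|+|\phi[s,t]-1|\Big)ds\,dt .
\]
By \eqref{phi}, $\langle B(\nu^\pm)\rangle\le C\cD(\nu^\pm)/n\le C$. The distribution functions of $\epsilon_\pm$ are bounded, and $\phi[s,t]$ is an average of $\phi'$. So $B(\epsilon_\pm)\le C\int|\phi'-1|\le C$, and $B(\nu^\pm+\epsilon_\pm)$ is an error. Finally, with $U^\pm=G*\nu^\pm$,
\[
\cD(\nu^\pm+\epsilon_\pm)-\cD(\nu^\pm)=2\int U^\pm d\epsilon_\pm+\cD(\epsilon_\pm).
\]

The measure $\epsilon_+$ has four pieces, located near $\pm k$ and $\pm l$. Each has mass zero, bounded total variation and bounded diameter. So $\cD(\epsilon_+)\le C$, and $|\int U^+d\epsilon_+|$ is at most $C$ times the integral of $|(U^+)'|$ over bounded neighborhoods of $k$ and $l$. This is an error by \eqref{potential}.

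The measure $\epsilon_-$ consists of four charges $\pm\frac12$, with sum zero, at mutual distances of order $n$. So $\cD(\epsilon_-)=\log n+O(1)$. Moreover $|\int U^-d\epsilon_-|$ is at most $C$ times the integral of $|U^-|+|(U^-)'|$ over bounded neighborhoods of $k$ and $l$. This is an error by \eqref{potential} and the assumption on $F^-$. Since $\cD(\nu^-)$ has coefficient $\alpha/2$ in \eqref{split}, the lemma follows.
\end{proof}

\subsection*{Second step: locating the move.}

Fix a smooth $\chi:\RR\to[0,1]$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Let $j_*$ be the largest integer with $2^{j_*}\le n|K|/100$. A \emph{scale} is a number $L=2^j$ with $0\le j\le j_*$. We set
\[
W_L(t)=\sum_i\sgn(x_i)\,\chi\Big(\frac{\xi_i-t}L\Big)=-\frac1L\int h(s)\,\chi'\Big(\frac{s-t}L\Big)ds .
\]
We say that $t$ is \emph{marked} at scale $L$ if $|W_L(t)|>\frac12$, and $|W_L(t')|\le\frac12$ whenever $L<|t'-t|\le2L$. For $\varepsilon>0$, let $\cT(x)$ be the set of integers of $nK$ which are marked at all scales except at most $2\varepsilon j_*$ of them.

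\begin{lemma}\label{count}
If $\varepsilon$ is small enough and $n$ is large, then $|\cT(x)|\le n^{(4-\alpha)/8}$ for every configuration $x$.
\end{lemma}

\begin{proof}
Fix $S\subset\{0,\dots,j_*\}$, and consider the integers of $nK$ which are marked at all the scales $2^j$ with $j\notin S$. Let $a_j$ be the largest number of them in a closed interval of length $2^j$. We have $a_0\le2$ and $a_{j+1}\le2a_j$. If $j\notin S$, no two of these integers are at a distance in $(2^j,2^{j+1}]$, so $a_{j+1}=a_j$. Their total number is thus at most $C2^{|S|}$. Hence $|\cT(x)|\le C\sum_{i\le2\varepsilon j_*}\binom{j_*+1}i2^i$, and the exponential growth rate of this sum in $j_*$ tends to $0$ with $\varepsilon$.
\end{proof}

We fix such an $\varepsilon$ and write $\bar h=\bar h_{nK}$.

\begin{lemma}\label{detect}
Let $0<\eta\le1$, and let $x\in\cG_n$ satisfy $\frac1{n|K|}\int_{nK}(h-\bar h)^2\le2\eta\log n$. Outside a proportion $C\eta+o(1)$ of the moves, where $C$ does not depend on $\eta$, every move with $N_k\ge1$ satisfies $k,l\in\cT(Tx)$.
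\end{lemma}

\begin{proof}
Below, $t$ runs over the integers of $nK'\cup nK''$. For $|t'-t|\le2L$, we may replace $h$ by $(h-\bar h)1_{nK}$ in the formula for $W_L(t')$. Since $\chi'$ is smooth with integral zero, the sum $\sum_L(1+L^2p^2)|\widehat{\chi'}(Lp)|^2$ is bounded in $p$. The Sobolev inequality on $[t-2L,t+2L]$ and Plancherel's formula give
\[
\sum_L\sum_t\sup_{|t'-t|\le2L}W_L(t')^2\le\sum_L\sum_t\frac CL\int_{t-2L}^{t+2L}\big(W_L^2+L^2W_L'^2\big)\le C\int_{nK}(h-\bar h)^2\le C\eta\,n\log n .
\]
So, outside a proportion $C\eta$ of the integers $t$, the supremum of $|W_L|$ on $[t-2L,t+2L]$ is at most $\frac14$ at all scales except $\varepsilon j_*$ of them.

Let $L\ge(\log n)^2$ and $|t'-t|\le2L$. The function $s\mapsto\chi(\frac{\phi(s)-t'}L)-\chi(\frac{s-t'}L)$ is supported in $[t-3L,t+3L]$. By \eqref{phi} and the bound on $|\phi(s)-s|$, its total variation is at most $C/L$. Applying $\phi$ to all the particles therefore changes $W_L(t')$ by at most
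\[
e_L(t)=\frac CL\sup_{|s-t|\le3L}|h(s)-\bar h| .
\]
The supremum of $(h-\bar h)^2$ on $[j,j+1)$ is at most $2\int_j^{j+1}(h-\bar h)^2+2N_j^2$. By Lemma \ref{energy}, this gives $\sum_te_L(t)^2\le Cn\log n/L$. Summing over scales, we see that outside a proportion $o(1)$ of the $t$, we have $e_L(t)\le\frac18$ for all $L\ge(\log n)^2$.

To obtain $Tx$, it remains to move one particle from $\phi(\xi_i)$ to $\xi'$. For $t\in\{k,l\}$ and $L\ge(\log n)^2$, this changes $W_L(t)$ by $\pm1$, and it does not change $W_L(t')$ when $L<|t'-t|\le2L$. So if $k$ and $l$ avoid the two exceptional sets above, they are marked for $Tx$ at all scales except $\varepsilon j_*+O(\log\log n)$ of them.
\end{proof}

\subsection*{Last step: energy against entropy.}

Let $0<\eta\le1$, and suppose that $\cV_n\le\eta\log n$ for infinitely many $n$. We work along these $n$.

We have $F^-(t)=\frac12(h(|t|)-h(\infty))$, and $h=h(\infty)$ on one half of $[0,2\max\xi_i]$. Lemma \ref{signs}(i), applied to this interval, gives $\EE[\|F^-\|_2^2/\max\xi_i]\le C\log n$. By Markov's inequality and Lemma \ref{energy}, if $C_1$ is large, the assumptions of Lemmas \ref{cost} and \ref{detect} hold together with probability at least $\frac12$.

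On $\cG_n$, at least $cn$ of the $\xi_i$ lie in $nK'$, and $\sum N_k^2\le Cn$. By the Cauchy--Schwarz inequality, a proportion at least $c_1$ of the moves have $N_k\ge1$, where $c_1>0$ does not depend on $\eta$. For a given move, let $\mathcal S$ be the set of configurations for which $N_k\geq 1$, \eqref{costeq} holds, and $k,l\in\cT(Tx)$. If $\eta$ is small enough, the two lemmas give $\langle\PP(\mathcal S)\rangle\ge c_1/4$.

For a given move, a preimage of $x'$ under $T$ is determined by the label of the moved particle. So $x'$ has at most $N_l(x')$ preimages. By \eqref{costeq} and a change of variables,
\[
\PP(\mathcal S)\le n^{\alpha/2+o(1)}\,\PP\big(k,l\in\cT(x)\big).
\]
We average over the moves and use Lemma \ref{count}:
\[
\frac{c_1}4\le n^{\alpha/2-2+o(1)}\,\EE\big[|\cT(x)|^2\big]\le n^{\alpha/4-1+o(1)} .
\]
This is impossible for $\alpha<4$, and Theorem \ref{rough} is proved.\qed

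\section{Proof of locking.}\label{prooflocked}

In this section $\gamma\ge\kappa\alpha$, so that $\gamma\ge cb$. We assume that $\alpha$ is large, and in particular $b\ge1$. The constants now depend only on $V$, $K$ and $\kappa$. The meaning of ``$n$ large'' may depend on $\alpha$ and $\gamma$. We fix compact intervals $K\subset K_1\subset K_2\subset K_3$ in $(0,\infty)\cap\{\rho>0\}$, each contained in the interior of the next.

By Lemma \ref{signs}(ii), we need a lower bound on the couplings $J_{aa'}$. We first show that short gaps and long gaps are unlikely at any prescribed family of places. We then prove that this implies percolation.

\subsection*{First step: short gaps.}

For $0<\delta<1$, we say that $k\in\ZZ$ is \emph{crowded} if some $\xi_i\in[k,k+1)$ is at distance less than $\delta$ from another $\xi_j$.

\begin{lemma}\label{short}
There is a constant $\delta$ such that for every $A\subset\ZZ\cap nK_2$,
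\[
\PP(\text{every }k\in A\text{ is crowded})\le e^{(1-b/3)|A|}.
\]
Moreover, for all numbers $f_k\in[0,1]$ indexed by $\ZZ\cap nK_2$,
\begin{equation}\label{linear}
\EE\exp\Big(b\sum_kf_kN_k\Big)\le\exp\Big(Cb\sum_kf_k\Big).
\end{equation}
\end{lemma}

\begin{proof}
Take the standard Cauchy distribution, and spread uniformly on $[-n,n]$ the mass $O(1/n)$ that it has outside this interval. We get an even probability density $q$ on $[-n,n]$, with $q(u)\le C/(1+u^2)$. The Cauchy mean of $\log|d+u|$ is $\frac12\log(1+d^2)$. Its mean under the normalized tail is at most $\log(n+|d|)+C$, and its uniform mean on $[-n,n]$ is at least $\log(n+|d|)-C$. Hence, for $d\neq0$,
\begin{equation}\label{cauchy}
\int\log\frac{|d+u|}{|d|}\,q(u)\,du\ge\frac12\log(1+d^{-2})-\frac Cn .
\end{equation}
Since $q$ is even, we also have $n\int(V(x+u/n)-V(x))q(u)\,du\le C$ for $x$ in a fixed compact set.

Let $\Theta$ be a function of the configuration which changes by at most $b$ when one particle is moved. Let $p_\Theta$ be the probability density proportional to $e^\Theta$ times \eqref{gas}, and let $\EE_\Theta$ be its expectation. Set $\Gamma_i=\frac12\sum_{j\ne i}\log(1+(\xi_i-\xi_j)^{-2})$. Both factors $|x_i\pm x_j|$ have exponent at least $\gamma$. So \eqref{cauchy} and Jensen's inequality give, for $x_i$ in a fixed compact set,
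\[
e^{\gamma\Gamma_i}p_\Theta(x)\le e^{Cb}\int p_\Theta(x_1,\dots,x_i+u/n,\dots,x_n)\,q(u)\,du .
\]
We integrate over $\{\xi_i\in[k,k+1)\}$ and sum over $i$. With $\bar N_l=\EE_\Theta N_l$, we get for $k\in nK_3$
\begin{equation}\label{submean}
\EE_\Theta\sum_{i:\,\xi_i\in[k,k+1)}e^{\gamma\Gamma_i}\le e^{Cb}\sum_l\frac{\bar N_l}{1+(k-l)^2}.
\end{equation}

Let $d_k$ be the distance from $k/n$ to $\RR\setminus K_3$, and let $M=\max_kd_k\bar N_k$. Split the last sum according to whether $|l-k|\le nd_k/2$, and use $\sum\bar N_l=n$. This shows that the sum is at most $C(M+1)/d_k$. On the left side of \eqref{submean} we have $\Gamma_i\ge c(N_k-1)$, so by Jensen's inequality this side is at least $\bar N_ke^{c\gamma(\bar N_k-1)}$. Suppose that $M\geq 1$, and choose $k$ where the maximum is attained. Then $e^{c\gamma(\bar N_k-1)}\le e^{Cb}$, so $\bar N_k\le C$. Thus $M\le C$ in all cases. Consequently, uniformly in $\Theta$ and $k\in nK_2$,
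\begin{equation}\label{tilted}
\EE_\Theta N_k\le C,\qquad\PP_\Theta(k\text{ is crowded})\le e^{Cb}\delta^\gamma\le e^{-b},
\end{equation}
where the last inequality fixes $\delta$.

We conclude with the identity $\log\EE e^{tX}=\int_0^t\EE_{sX}[X]\,ds$. For $X=\sum f_kN_k$ and $t=b$, it gives \eqref{linear}. Now let $X$ be the number of crowded integers in $A$. It changes by at most $3$ when one particle is moved, so \eqref{tilted} gives $\log\EE e^{bX/3}\le\frac b3e^{-b}|A|\le|A|$. Markov's inequality ends the proof.
\end{proof}

\subsection*{Second step: long gaps.}

For an integer $R\ge4$, we say that $k$ is \emph{empty} if $[k-R,k+R]$ contains no $\xi_i$. We say that $k$ is \emph{defective} if it is crowded or empty.

\begin{lemma}\label{long}
There are constants $R$ and $c$ such that, for $b$ and $n$ large and every $A\subset\ZZ\cap nK_1$,
\[
\PP(\cG_n,\ \text{every }k\in A\text{ is defective})\le e^{-cb|A|}.
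\]
\end{lemma}

\begin{proof}
Let $z_k=(k+\mathrm i)/n$, and set
\[
S_k=\int\frac{d\mu_n^+(x)}{x-z_k},\qquad T_k=\int\frac{d\mu_n^-(x)}{x-z_k}.
\]
Note that $|\im T_k|\le\im S_k$. We first prove that for some constant $\varepsilon_0>0$,
\begin{equation}\label{holes}
\PP(\cG_n,\ \im S_k\le\varepsilon_0\text{ for all }k\in A)\le e^{-cb|A|}.
\end{equation}
For a small constant $\tau$, consider the odd function
\[
\psi(x)=-\frac\tau{n^2}\sum_{k\in A}\re\Big(\frac1{x-z_k}+\frac1{x+z_k}\Big).
\]
It satisfies $|\psi'|\le C\tau\le\frac12$ and, by the Cauchy--Schwarz inequality, $\psi^2\le C\tau^2|A|/n^2$. The change of variables $x_i\mapsto x_i+\psi(x_i)$ gives $\EE e^{X}=1$, where
\begin{align*}
X={}&\sum_{i<j}\Big[(\alpha+\gamma)\log(1+\psi[x_i,x_j])+\gamma\log(1+\psi[x_i,-x_j])\Big]\\
&+\sum_i\log(1+\psi'(x_i))-nb\sum_i\big[V(x_i+\psi(x_i))-V(x_i)\big].
\end{align*}
We expand to first order in $\psi$, using
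\[
\psi[x,y]=\frac\tau{n^2}\sum_{k\in A}\re\Big(\frac1{(x-z_k)(y-z_k)}+\frac1{(x+z_k)(y+z_k)}\Big).
\]
If we replace $\sum_{i<j}$ by $\frac12\sum_{i,j}$ and leave out the Jacobian, the first order term is
\begin{equation}\label{loop}
\tau\sum_{k\in A}\re\Big[b\big(S_k+V'(z_k)\big)^2+b\big(2Q_n(z_k)-V'(z_k)^2\big)+\alpha T_k^2\Big].
\end{equation}
Here $Q_n$ is defined like $Q$ in \eqref{rho}, with $\mu_n^+$ in place of $\mu_V$.

We now bound the terms left out. Let $v_k$ be the vector $(1/(x-z_k))$, indexed by the $2n$ points $x=\pm x_i$. The Hermitian products of these vectors are
\[
(v_k,v_l)=2n^2\,\frac{S_k-\overline{S_l}}{k-l+2\mathrm i}.
\]
The diagonal terms and the Jacobian contribute at most $Cb\tau n^{-2}\sum_k\|v_k\|^2\le Cb\tau\sum_k\im S_k$. The remainders of the other logarithms contribute at most
\[
Cb\sum_{x,y\in\{\pm x_i\}}\psi[x,y]^2\le\frac{Cb\tau^2}{n^4}\sum_{k,l\in A}|(v_k,v_l)|^2\le Cb\tau^2\sum_{k\in A}|S_k|^2 .
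\]
On $\cG_n$ and for $n$ large, the moments of $\mu_n^+$ are close to those of $\mu_V$. So the remainder coming from $V$ is at most $Cb\tau^2|A|$. For the same reason, \eqref{rho} gives $\re(2Q_n(z_k)-V'(z_k)^2)\ge c$.

Recall that $\re(z^2)=|z|^2-2(\im z)^2$, and that $\im V'(z_k)=O(1/n)$. Hence, on the event in \eqref{holes} and for $\varepsilon_0$ small, \eqref{loop} is at least $cb\tau\sum_k(1+|S_k|^2)$. Taking $\varepsilon_0$ and $\tau$ small enough, we get $X\ge cb|A|$ on this event. This proves \eqref{holes}.

Suppose now that $k$ is empty and $\im S_k>\varepsilon_0$. The particles at distance of order $n$ from $k$ contribute $O(1/n)$ to $\im S_k$. So, for some constant $\varepsilon_1>0$ which does not depend on $R$,
\begin{equation}\label{tail}
\sum_{l\in nK_2,\ |l-k|\ge R}\frac{N_l}{(l-k)^2}\ge\varepsilon_1 .
\end{equation}
Apply \eqref{linear} with $f_l=\sum_{k\in A,\,|l-k|\ge R}(l-k)^{-2}\le1$. The probability that \eqref{tail} holds for all $k\in A$ is at most $e^{-b(\varepsilon_1-C/R)|A|}$. We fix $R$ so that $C/R\le\varepsilon_1/2$.

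A defective integer is crowded, or satisfies $\im S_k\le\varepsilon_0$, or satisfies \eqref{tail}. If all of $A$ is defective, one of these three properties holds on a subset of size at least $|A|/3$. The union bound gives $3\cdot2^{|A|}e^{-cb|A|/3}$, which is enough for $b$ large.
\end{proof}

\subsection*{Third step: percolation.}

Let $\ell=10R$. A \emph{site} is an integer $u$ such that $[(u-1)\ell,(u+2)\ell)\subset nK_1$. Its \emph{cell} is $[u\ell,(u+1)\ell)$. The site is \emph{good} if $[(u-1)\ell,(u+2)\ell)$ contains no defective integer, and \emph{bad} otherwise. In any set $A$ of sites, one can find at least $|A|/3$ sites whose enlarged intervals are disjoint. So Lemma \ref{long} gives
\begin{equation}\label{badsites}
\PP(\cG_n,\ \text{every }u\in A\text{ is bad})\le\varepsilon^{|A|},\qquad\varepsilon=(3\ell e^{-cb})^{1/3}.
\end{equation}

The cell of a good site contains at least three of the $\xi_i$. Hence it contains a gap of even index and a gap of odd index, both of length at least $\delta$. We select one gap of each parity in each such cell, in an $\cM$-measurable way. If $I_a$ and $I_{a'}$ are selected in two different sites $u$ and $v$ and have the same parity, then
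\begin{equation}\label{couplings}
\frac\alpha2J_{aa'}\ge\frac\lambda{(u-v)^2},\qquad\lambda=\frac{\alpha\delta^2}{18\,\ell^2}.
\end{equation}
Declare each edge $\{u,v\}$ open with probability $1-e^{-\lambda/(u-v)^2}$, independently of the other edges and of the gas. From now on, ``connected'' means joined by a path of open edges and good sites. By \eqref{couplings}, $\pi_{aa'}$ is at least the conditional probability, given $\cM$, that $u$ and $v$ are connected.

Set $M_k=4^{k+10}$, $L_0=1$ and $L_{k+1}=M_kL_k$. Set also $\theta_0=1$ and $\theta_{k+1}=\theta_k-10M_k^{-1/2}$, so that $\theta_k\ge0.9$. A \emph{$k$-block} is a set of sites of the form $\ZZ\cap[jL_k,(j+2)L_k)$. It consists of two \emph{segments} of $L_k$ sites. It is \emph{dense} if a proportion at least $\theta_k$ of its sites belong to one cluster, using only paths inside the block.

\begin{lemma}\label{renorm}
Let $p_0=2\varepsilon+e^{-\lambda}$. If $\alpha$ is large, then every $k$-block $B$ satisfies
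\[
\PP(\cG_n,\ B\text{ is not dense})\le p_0L_k^{-10}.
\]
\end{lemma}

\begin{proof}
The large cluster of a dense block occupies a proportion at least $0.8$ of each of its segments. So the large clusters of two overlapping dense $k$-blocks intersect. Hence, if an interval $\Lambda$ is a union of at least two segments and all its $k$-blocks are dense, their large clusters form one connected set, with at least $\theta_k(|\Lambda|-L_k)$ sites.

Let $B$ be a $(k+1)$-block which is not dense. By the previous remark, it contains a non-dense $k$-block. Suppose that it does not contain two disjoint ones. Then the union of its non-dense $k$-blocks is an interval of two or three segments. Let $\Lambda^-$ and $\Lambda^+$ be the parts of $B$ on each side of this interval. If one of them had fewer than $\sqrt{M_k}$ segments, the other one would make $B$ dense. So both have at least $\sqrt{M_k}$ segments. Moreover no open edge joins their two large connected sets, since otherwise $B$ would be dense. In this situation we say that $B$ is \emph{cut}.

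The two connected sets are determined by the gas and by the edges of length at most $2L_k$. The edges between them are longer, and they lie inside $B$. So, given the gas and the edges of length at most $2L_k$, disjoint $(k+1)$-blocks are cut independently, each with probability at most
\[
\exp\Big(-\lambda\sum_{1\le i,j\le\sqrt{M_k}}\frac{0.64}{(i+j+3)^2}\Big)\le M_k^{-c\lambda}.
\]

Iterating this alternative, we attach to a non-dense block a tree of sub-blocks. Each node either has two disjoint children, or is cut and has one child. The leaves are non-dense $0$-blocks, and the nodes of each level are disjoint. A $0$-block is not dense when one of its two sites is bad or its edge is closed. So by \eqref{badsites}, $j$ given disjoint $0$-blocks are all non-dense, and $\cG_n$ holds, with probability at most $p_0^j$. We reveal the edges by increasing length. The probability that a given tree occurs on $\cG_n$ is then at most the product of $p_0$ over its leaves and of $M_k^{-c\lambda}$ over its cut nodes of level $k+1$, for all $k$.

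Let $p_k$ be the sum of these products over all trees with a given root of level $k$. Then
\[
p_{k+1}\le4M_k^2\,p_k^2+2M_k^{1-c\lambda}\,p_k .
\]
For $\alpha$ large we have $c\lambda\ge12$. We also have $p_0M_k^{12}L_k^{-10}\le\frac18$ for all $k$, because $M_k^{12}L_k^{-10}$ is bounded. By induction, $p_{k+1}\le M_k^{-10}p_k$.
\end{proof}

\subsection*{Last step: proof of Theorem \ref{locked}.}

Let $u$ and $v$ be the sites whose cells contain $nr$ and $ns$. Let $k_*$ be the largest $k$ with $L_k\le\sqrt n$, so that $L_{k_*}=n^{1/2-o(1)}$. For $k\le k_*$, let $B_k(u)$ be the $k$-block whose left segment contains $u$. These blocks increase with $k$. Let $\cC_k$ be the event that all the $k_*$-blocks are dense and that, for $k\le j<k_*$, all the $j$-blocks contained in $B_{j+1}(u)$ or in $B_{j+1}(v)$ are dense. On $\cC_k$, the large clusters of $B_k(u)$ and $B_k(v)$ are connected, by the first remark in the previous proof. By Lemmas \ref{energy} and \ref{renorm}, for $n$ large,
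\begin{equation}\label{Ck}
\PP(\cC_k^c)\le Cp_0L_k^{-9}+n^{-3}\le CL_k^{-6},\qquad p_0\le Ce^{-c\alpha}.
\end{equation}

\emph{Long range order.} On $\cC_0$, the sites $u$ and $v$ are good and connected. If $u$ is good, the two gaps with indices $i(r)-1$ and $i(r)$ have length at least $\delta$ and lie in $[(u-1)\ell,(u+2)\ell)$. Each of them is either the selected gap of $u$ with its parity, or has a coupling $\frac\alpha2J\ge\lambda$ with that gap. The same holds for $v$. So if $a\in\{i(r)-1,i(r)\}$ and $a'\in\{i(s)-1,i(s)\}$ have the same parity,
\[
\pi_{aa'}\ge\PP(\cC_0\mid\cM)-2e^{-\lambda}.
\]
By Lemma \ref{signs}(ii) and \eqref{Ck}, with probability at least $1-Ce^{-c\alpha}$, the height at these four indices depends only on their parity. Since $D_n(r,s)=h_{i(s)-1}-h_{i(r)-1}$ and $\sigma_i=h_i-h_{i-1}$, this proves the second claim of the theorem.

\emph{Variance.} Let $\hat k$ be the smallest $k\le k_*$ with $\PP(\cC_k\mid\cM)\ge\frac12$, and let $\hat k=\infty$ if there is none. By Markov's inequality, $\PP(\hat k>k)\le2\PP(\cC_k^c)$. So $\PP(\hat k=\infty)\le Cn^{-3}$ by the first bound in \eqref{Ck}. On that event we use $|D_n|\le n$.

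Suppose that $\hat k=k$. Averaging over the pairs of sites of $B_k(u)\times B_k(v)$, we find a pair which is connected with conditional probability at least $\frac12(0.9)^2>\frac14$. Let $I_a$ and $I_{a'}$ be the selected even gaps of these two sites. Let $Y_k$ be the number of $\xi_i$ in the cells of $B_k(u)$, plus the same number for $B_k(v)$. We have $|D_n(r,s)|\le|h_a-h_{a'}|+Y_k$. So Lemma \ref{signs}(ii) gives $\EE[D_n(r,s)^2\mid\cM]\le C+2Y_k^2$ on $\{\hat k=k\}$. By \eqref{linear}, $\EE Y_k^4\le CL_k^4$. The Cauchy--Schwarz inequality and \eqref{Ck} finally give
\[
\EE\big[D_n(r,s)^2\big]\le C+C\sum_{k\ge1}L_k^2L_{k-1}^{-3}=C+C\sum_{k\ge0}\frac{M_k^2}{L_k}\le C' .
\]
Theorem \ref{locked} is proved.\qed

\section{Proof of Corollary \ref{transition} and Corollary \ref{noclt}.}\label{proofcor}

Corollary \ref{transition} is the case $\alpha=\gamma$, $\kappa=1$ of the two theorems.

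For Corollary \ref{noclt}, let $f$ be odd, smooth and supported in $K\cup(-K)$. We have $\sum f(x_i)=-\int_Kf'(s)D_n(\min K,s)\,ds$. So Theorem \ref{locked} gives, for $n$ large,
\begin{equation}\label{BV}
\EE\Big[\Big(\sum_if(x_i)\Big)^2\Big]\le C\Big(\int_K|f'|\Big)^2 .
\end{equation}
Let $r_0$ be the midpoint of $K$, let $d=|K|/4$, and let $0<\eta<d/2$. Choose $f$ which increases from $0$ to $1$ on $[r_0-\eta,r_0+\eta]$, stays equal to $1$ up to $r_0+d$, and then decreases to $0$. The right side of \eqref{BV} does not depend on $\eta$.

Let $F$ be the even function equal to $\log_+\big(d/\max(\eta,|t-r_0|)\big)$ for $t>0$, and let $\nu=F'(t)\,dt$. Then
\[
\Big|\int fd\nu\Big|=2\log\frac d\eta,\qquad\cE(\nu)=\frac12\iint F[s,t]^2\,ds\,dt\le C\log\frac d\eta .
\]
So $\Sigma^2(f)\ge c\,\alpha^{-1}\log(d/\eta)$, and it is enough to take $\eta$ small. By Fatou's lemma, no limit in law of $\sum f(x_i)$ can then have variance $\Sigma^2(f)$.\qed

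\section{Perspectives.}\label{persp}

We have not proved that there is a single critical point. We conjecture that the gas is locked for all $\alpha>4$ and all $\gamma>0$, on the basis of the following heuristic. At $\gamma=0$, the particles near $r$ and near $-r$ should behave like two independent $\mathrm{Sine}_\alpha$ processes. The oscillating part of their pair correlation is expected to decay like $t^{-4/\alpha}$, see \cite{DM,As2}. The second interaction couples the two oscillating parts. This coupling has scaling dimension $4/\alpha$, so it should grow with the scale exactly when $\alpha>4$. This is the threshold of Theorem \ref{rough}, reached from the other side. The same agreement between weak and strong coupling is characteristic of Schmid's transition \cite{Sc}.

Our results also stop short of limit theorems. We expect that for $\alpha<4$ the odd linear statistics are asymptotically Gaussian with variance $\Sigma^2(f)$. In the locked phase, we expect that those supported in $K\cup(-K)$ converge to zero.

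The symmetry of $V$ makes the two branches of $g$ carry the same density of particles. For other non-injective maps, or for potentials which are not even, one could look for locked phases on intervals where the densities carried by two branches have a constant rational ratio.

\end{document}
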